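# Let the Borrowers Do the Learning: Logarithmic Regret in DeFi Lending with a Static Rate Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

Static interest rate curves are widely blamed for inefficiency in decentralized lending. We study them in a market where borrowers have private values and durations, observe the chain, and repay when it suits them. Suppose that the pools hold on the order of $\tau$ loans, that a constant fraction of borrowers is passive, and that values have positive density near the clearing rates. We show that a fixed variable-rate curve, chosen without any knowledge of demand, loses only $O(\log\tau)$ welfare per step in the long run, in **every** Bayes–Nash equilibrium. The result covers several pools and general durations, and it has a matching lower bound. In a single pool with scarce supply and smooth demand, the curve is equally close to the optimal revenue. By comparison, optimal dynamic pricing with known demand and prices fixed at origination loses about $\tau^{1/3}$. Under arbitrary changes in demand, the same curve stays within $O(\sqrt{\tau\log\tau})$ per step of an online planner who sees all private information.

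## 1 Introduction

A lending pool has to ration its supply among borrowers about whom it knows almost nothing. Protocols such as Aave do this with a static curve that maps utilization to an interest rate. Newer protocols add rate controllers and curators that react to demand. How much is lost without this machinery?

Chitra [1] posed this question in terms of regret. In his model a static curve can have linear regret in revenue, and he gives polylogarithmic bounds for curated supply. His borrowers arrive and stay regardless of the rate. He leaves open both the feedback from rates to demand and the analysis of welfare. We show that including this feedback changes the answer.

**Fixed and Variable Rates.** A rate fixed at origination affects only the arriving borrower. A variable rate affects all current borrowers. When the pool fills, everyone pays more, and those who value their loans least can leave. The pool can therefore lend spare supply cheaply and still recover it. The borrowers decide when to leave by forecasting future rates, so the protocol need not forecast anything.

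**Lending as a Dynamic Game.** This reasoning is far from a proof. A repayment lowers the rate for everyone else, so the borrowers are in a war of attrition. Near full utilization, one loan moves the rate substantially. Since all moves are public, borrowers can also collude and threaten one another. Such games can have very inefficient equilibria, as Example 2 shows.

**Related Work.** The closest quantitative results concern reusable resources. For capacity $\tau$, Poisson arrivals and a known smooth demand curve, Balseiro, Ma and Zhang [2] show that a constant price loses $\Theta(\sqrt\tau)$ against the fluid benchmark. The best stock-dependent price loses $\tilde\Theta(\tau^{1/3})$. With memoryless durations, this is optimal among policies that never interrupt service. Logarithmic losses were known for finitely many value classes [3, 4]. Customers in these models make one decision, on arrival. Our improvement comes from their freedom to leave.

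In DeFi, Rivera, Saleh and Vandeweyer [5] show that a well-designed curve approximates competitive welfare. That is the closest qualitative result. We treat a finite dynamic game with price impact and history-dependent strategies, and we determine the exact rate. Adaptive rate controllers are studied in [6].

Our proof builds on several earlier ideas. Summing over deviations is the smoothness method [7], which gives asymptotic efficiency in large one-shot markets [8, 9]. Imitating other types appears in sequential auctions [10], and imitating a committed type is the basis of reputation bounds [11]. Preemptive priorities in loss systems go back to [12]. One of our estimates is Kingman's second-moment argument [13].

**This Paper.** Our results apply, in particular, to the curve

$$
\text{rate}=S\,e^{-S(1-U)}, \tag{1}
$$

where $S$ is the supply in units of the largest loan and $U$ is utilization. We prove the following.

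- With stationary demand, every equilibrium loses $O(\log\tau)$ welfare per step (Claim 4.1).
- No protocol in our model has a smaller order of regret (Claim 4.2).
- In a single pool with scarce supply, the same bound holds for revenue (Claim 4.3).
- With arbitrary time-varying demand, every equilibrium loses $O(\sqrt{\tau\log\tau})$ per step against a fully informed online planner (Claim 4.4).

The main new tool is a *shadow market* built from the likelihood ratios of an equilibrium. It reduces the analysis of all equilibria to a control problem with martingale noise.

**Notation.** We write $x^+=\max(x,0)$ and $e_b$ for the $b$th unit vector. The letters $C,c$ denote positive constants that depend only on the parameters $B,K,\delta$ introduced below.

## 2 Background on Regret and Equilibrium

**Dynamic Regret.** As in [1], dynamic regret compares an outcome with the best decision for each step taken separately. If $\mathsf{OPT}_t$ is the largest value attainable at step $t$ and $\mathsf{Wel}$ is the expected total value realized, then

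$$
\mathsf{DRegret}(T)=\sum_{t=1}^T \mathbf E\,\mathsf{OPT}_t-\mathsf{Wel}.
$$

An upper bound on this quantity also bounds the loss against any online or offline policy.

**Bounds for All Equilibria.** In a Bayes–Nash equilibrium, each player earns at least what any deviation would give them. To bound welfare, one chooses deviations whose total value is large and whose total payment is covered by the equilibrium revenue. The obstacle in a dynamic game is that each deviation changes the later play of everyone else. Each deviator therefore faces a different price process.

## 3 Lending Protocols with Strategic Borrowers

### 3.1 Agents

**Suppliers.** There are $B$ pools with fixed supplies $S=(S_1,\dots,S_B)$. A pool may represent an asset or a vault. A loan is a vector $\ell$ in a finite menu $\mathcal L\subset[0,1]^B\setminus\{0\}$ that contains every $e_b$. As in [1], we set default losses aside.

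**Borrowers.** Borrower $i$ arrives at step $i\in\{1,\dots,T\}$. Their private type $\theta_i$ includes a duration $d\in\{1,2,\dots\}$ and a per-step value $v(\ell)\in[0,1]$ for each loan, with $v(0)=0$. Values and duration may be correlated. The borrower is *live* at steps $i,\dots,i+d-1$.

The type also says whether the borrower is *strategic* or *passive*. A strategic borrower maximizes expected value minus interest. A passive borrower requests a loan specified by their type and holds it while live. Types are independent, and include private random seeds for any randomization.

### 3.2 Model

**Dynamics.** Step $t$ has three parts.

1. In the *request round*, borrower $t$ requests a loan or leaves. The request is granted if it fits in the idle supply. Otherwise it is refused and the borrower leaves.
2. In each *repayment round*, all borrowers with open loans simultaneously keep or repay them. Repayment is final, and it is compulsory for borrowers who are no longer live. These rounds end with the first *quiet* round, in which nobody repays.
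3. Let $D_b(t)$ be the amount lent from pool $b$, and let $I_b(t)=S_b-D_b(t)$. The rate is $p_b(t)=\pi_b(I_b(t))$ for a fixed curve $\pi_b\ge0$. Each open loan $\ell$ yields $v(\ell)$ and pays $p(t)\cdot\ell$.

The second part expresses that transactions are fast relative to the accrual of interest. There are at most $2T$ repayment rounds in total.

**Equilibrium.** All moves are public. A strategy is any measurable function of the borrower's type and the public history. An *equilibrium* is a Bayes–Nash equilibrium among the strategic borrowers, with no refinement. One exists by Milgrom and Weber [14], because each borrower has finitely many contingent plans and types are independent.

**Welfare and Revenue.** $\mathsf{Wel}$ is the expected total value of the loans, and $\mathsf{Rev}$ is the expected total interest. $\mathsf{OPT}_t$ is the largest value of an assignment of loans to the borrowers live at step $t$ that respects the supplies.

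**Width and Height.** The curves have *width* $w\ge1$ and *height* $P>0$ if, for every $b$,

$$
(I-w)\,\pi_b(I)\le w\ \text{ for all } I,\qquad \pi_b(I)\ge P\ \text{ for } I<1 .
$$

Curve (1) is $\pi_b(I)=S_be^{-I}$. When all $S_b=\Theta(\tau)$, it has width $O(\log\tau)$ and height $\Omega(\tau)$.

### 3.3 Examples

**Example 1: A uniform market.** There is one pool with unit loans. Every duration equals $\tau$, a multiple of $5$, and $S=2\tau/5$. With probability $1/5$, a borrower is passive and has value $1$. Otherwise they are strategic, with value uniform on $[0,1]$. Expected demand equals supply at the rate $3/4$.

**Example 2: Without passive borrowers, a cartel is an equilibrium.** Make every borrower in Example 1 strategic with a uniform value. Charge the rate $\tau$ when the pool is full and $0$ otherwise. This curve has width $1$ and height $\tau$.

Let the borrowers with $i \bmod\tau\in\{1,\dots,S-1\}$ borrow and hold while live, whatever happens. Let all others stay out. The first group pays nothing. Any other borrower would fill the pool, and a single interest charge would cost at least their whole value. This is therefore an equilibrium. It earns no revenue and allocates without regard to value, so it loses $\Omega(\tau)$ per step.

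## 4 Main Results

### 4.1 Assumptions

Fix $K\ge1$ and $\delta\in(0,1)$. The integer $\tau\ge2$ measures the size of the market.

**Scale.** A pool holds on the order of $\tau$ loans.

**Assumption 4.1.** We have $\tau/K\le S_b\le K\tau$, $\ \pi_b\le K\tau^2$, and $\mathbf E\,d^2\le K\tau^2$.

**Passive Demand.** Some borrowers do not watch the rate, but they do not fill a pool by themselves. This is similar in spirit to the minimum demand assumption of [1]. Example 2 shows that we cannot take $\delta=0$.

**Assumption 4.2.** For every borrower, every $\ell\in\mathcal L$ and every $a\ge0$,

$$
\Pr[\text{passive with loan }\ell,\ d>a]\ge\delta\Pr[d>a].
$$

At each step, the expected demand of live passive borrowers on pool $b$ is at most $(1-1/K)S_b$.

**Marginal Borrowers.** Suppose that types are identically distributed. *Clearing rates* $p^\star\in[0,1]^B$ come with a choice $\ell^\star(\theta)$ that maximizes $v(\ell)-p^\star\cdot\ell$ over $\mathcal L\cup\{0\}$. They satisfy $\mathbf E[d\,\ell_b^\star]\le S_b$, with equality when $p_b^\star>0$. Let $s(\theta)\ge0$ be the maximal surplus. We require a positive density of nearly indifferent borrowers.

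**Assumption 4.3.** Types are i.i.d., there are clearing rates, and each passive type's loan is $\ell^\star(\theta)$. For each $b$,

$$
\begin{aligned}
\Pr[\text{strategic},\ d\ge\tau,\ \ell^\star=e_b,\ s\le x]&\ge x/K &&(0\le x\le1),\\
\Pr[\text{strategic},\ d\ge\tau,\ \ell^\star=0,\ v(e_b)\ge p_b^\star-x]&\ge x/K &&(0\le x\le p_b^\star).
\end{aligned}
$$

Example 1 with curve (1) satisfies all three assumptions. The protocol knows neither $p^\star$ nor the distribution of types.

### 4.2 Stationary Demand

Define the fluid value $\Phi=\mathbf E[d\,s]+p^\star\cdot S$. Since $v(\ell)\le s+p^\star\cdot\ell$, we have $\mathbf E\,\mathsf{OPT}_t\le\Phi$.

**Welfare.** Our main result is proved in Appendices A and B.

**Claim 4.1.** *Under Assumptions 4.1–4.3, every equilibrium satisfies*

$$
\mathsf{DRegret}(T)\ \le\ T\Phi-\mathsf{Wel}\ \le\ CT\Big(\log\tau+w+\frac{\tau}{P}\Big)+C\tau^2 .
$$

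*In particular, curve (1) has regret $O(\log\tau)$ per step for all $T\ge\tau^2$.*

The idea is as follows. Passive borrowers make holding a loan an on-path action. The law of the history when one borrower holds a loan thus has a density with respect to the equilibrium law. Weighting each deviation by its density puts all deviations in one shadow market, where they face the *equilibrium* rates. If the shadow loans fit in the pools, actual revenue essentially covers their payments. Equilibrium welfare is then at least the value of the shadow market, up to a small error.

We keep the shadow market nearly full using $O(\log\tau)$ classes of low-value loans, which are repaid as space is needed. Each class costs $O(1)$ per step.

**Optimality.** The logarithm is necessary (Appendix C).

**Claim 4.2.** *In Example 1, let $\tau$ be large and $T\ge4\tau$. Every allocation rule that respects supply, opens loans only on arrival and never reopens them has $\mathsf{DRegret}(T)\ge cT\log\tau$. This holds even if the rule knows all types in advance.*

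The logarithm is in the number of loans a pool holds. By Claim 4.2, regret sublinear in $T$ is impossible at a fixed loan size. If loans are rescaled to size $1/\tau$, as in the first example of [1], the long-run regret is $\Theta(\log\tau)$ per window of $\tau$ steps.

**Revenue.** Call a market *smooth* if it has the following form. There is one pool with unit loans, and duration is independent of value and passivity. A borrower is passive, with value $1$, with probability $\delta$. Strategic values have a $K$-Lipschitz density $f:[0,1]\to[1/K,K]$ of total mass $1-\delta$.

Let $\rho(x)$ be $x$ times the $(1-x)$-quantile of the value distribution. Supply is *scarce* if $\rho$ is concave and is nondecreasing on $[0,S/\mathbf E d]\subset[0,1]$. Example 1 is smooth with scarce supply. We prove the next claim in Appendix D.

**Claim 4.3.** *In a smooth market satisfying Assumptions 4.1–4.3, every equilibrium of curve (1) has*

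$$
\mathsf{Rev}\ge Tp^\star S-C(T\log\tau+\tau^2).
$$

*If supply is scarce, no mechanism that is Bayesian incentive compatible and individually rational for all values earns more than $Tp^\star S$.*

### 4.3 Arbitrary Demand

The usual case for adaptive rates is that demand changes. Let $\omega=(\omega_1,\dots,\omega_T)$ be any finite-valued random process, with $\omega_t$ revealed to the borrowers at the start of step $t$. Given $\omega$, types are independent, and the law of $\theta_i$ is an arbitrary function of $i$ and $\omega_1,\dots,\omega_i$. A type's values at step $t$ may also depend on $t$ and $\omega_1,\dots,\omega_t$. This allows trends, crashes and common shocks to open loans.

Consider a planner who knows these laws, sees $\omega_t$ at step $t$, and sees each type on arrival. The planner assigns loans on arrival, serves passive borrowers in full, and may close other loans at any time. They need to respect the supplies only in expectation given $\omega$. Let $\mathsf{OPT}^{\rm on}$ be the supremum of their expected welfare. The following is proved in Appendix E.

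**Claim 4.4.** *Suppose that Assumptions 4.1 and 4.2 hold conditionally on every $\omega$. For every $T$, every equilibrium satisfies*

$$
\mathsf{Wel}\ge\mathsf{OPT}^{\rm on}-CT\Big(\sqrt{\tau\log\tau}+w+\frac\tau P\Big).
$$

## 5 Conclusions and Future Directions

A static curve with variable rates attains the optimal order of regret in every equilibrium of our stationary market. No controller or curator can improve that order. The design rule is to keep the rate near zero while supply is idle and to make it very high at full utilization.

The guarantee relies on free transactions and on borrowers who can absorb rare, large interest charges. It would be useful to know how it degrades with gas fees and liquidations. We also hold supply fixed, although steep curves encourage large suppliers to withhold it [15]. Finally, we do not know the optimal dependence on $\delta$, or the optimal rate in Claim 4.4.

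## Appendix A: The Shadow Market

This appendix uses only Assumptions 4.1 and 4.2. In the setting of §4.3, probabilistic statements are conditional on $\omega$. Incentive inequalities, and hence Lemma A.2, are averaged over $\omega$.

Put

$$
w'=w+\tfrac3\delta\log\tau,\qquad \hat S_b=S_b-w',\qquad \Delta=C_1\sqrt{\tau\log\tau}+2w',
$$

where $C_1$ is a large constant. Our benchmarks are at most $C\tau$ per step, so Claims 4.1 and 4.4 are trivial if $\tau$ is bounded or $w\ge c\tau$. We may thus assume that $\tau$ is large and $K^2\Delta\le\tau$.

**Weights.** Fix an equilibrium. For a public history $h$, let $\Theta_i(h)$ be the set of types of borrower $i$ whose strategy, played against $h$, produces the moves recorded for $i$. The history occurs exactly when $\theta_i\in\Theta_i(h)$ for all $i$. Hence

$$
\Pr[h]=\prod_i\Pr[\theta_i\in\Theta_i(h)],
$$

and the moves in each round are independent given the past.

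Say that $i$ *follows* $\ell$ in $h$ if $i$ has not yet moved, or has requested $\ell$ and not repaid. This includes a refused request. Define

$$
W_{i\ell}(h)=\frac{\mathbf 1\{i\text{ follows }\ell\text{ in }h\}}{\Pr[\theta_i\in\Theta_i(h)]},\qquad H_i(t)=\Pr[i+d_i>t].
$$

If $H_i(t)>0$, the following hold up to the end of step $t$.

**(W1)** If $a_\ell\ge0$ and $\sum_\ell a_\ell\le H_i(t)$, then $\sum_\ell a_\ell W_{i\ell}\le1/\delta$.

Before $i$ moves, all weights equal $1$. Afterwards at most one is nonzero. If $i$ follows $\ell$, then $\Theta_i(h)$ contains every passive type with loan $\ell$ and $i+d>t$, so it has probability at least $\delta H_i(t)$.

**(W2)** If $i$ deviates to following $\ell$, the history has law $W_{i\ell}(h)\Pr[h]$.

The probability of $h$ under this deviation is $\mathbf 1\{i\text{ follows }\ell\}\prod_{j\ne i}\Pr[\theta_j\in\Theta_j(h)]$. When the indicator is $1$, the omitted factor is positive, as just shown.

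**(W3)** Each $W_{i\ell}$ is a martingale over rounds. The increments for different borrowers are independent given the past.

The first statement follows from (W2). The second holds because, given the past, the increment of $W_{i\ell}$ depends only on the move of $i$.

In step $t$ we only use $W_{i\ell}$ with coefficients as in (W1), so the case $H_i(t)=0$ does not matter.

**Lemma A.1.** *Fix $t$. For each $i$, let $X_i=\sum_\ell a_{i\ell}W_{i\ell}$, with deterministic coefficients as in (W1). Suppose that $X=\sum_iX_i$ has initial value $\mu\le2K\tau$. Let $X^*$ be the maximum of $|X-\mu|$ up to the end of step $t$. Then*

$$
\Pr[X^*\ge\Delta/2]\le\tau^{-3},\qquad \mathbf E(X^*-\Delta/2)^+\le\tau^{-2}.
$$

*Proof.* For real $\lambda$, convexity and (W1) give $e^{\lambda\delta X}\le\prod_i\big(1+(e^\lambda-1)\delta X_i\big)$. By (W3), the product is a nonnegative martingale. Its initial value is at most $\exp((e^\lambda-1)\delta\mu)$. The maximal inequality and the usual Chernoff choice of $\lambda$ give

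$$
\Pr[X^*\ge z]\le2\exp\Big(-\frac{\delta z^2}{2\mu+z}\Big).
$$

Both bounds follow when $C_1$ is large. ∎

**Plans.** A *plan* gives each type $\theta$ of each borrower $i$ a request $\ell(\theta)\in\mathcal L\cup\{0\}$ and a *retention* $y_i^\theta\in[0,1]$. The retention is nonincreasing over rounds, is determined before each round by the public history, and is zero once the type is no longer live. Passive types get their own loan, with retention $1$ while live.

A borrower carries out the plan by requesting $\ell(\theta)$, drawing one uniform number in $[0,1]$, and keeping the loan while that number is below $y_i^\theta$.

During step $t$, define the *shadow load* and *shadow value* by

$$
V=\sum_{i\le t}\mathbf E_\theta\big[W_{i\ell(\theta)}\,y_i^\theta\,\ell(\theta)\big],\qquad
A=\sum_{i\le t}\mathbf E_\theta\big[W_{i\ell(\theta)}\,y_i^\theta\,v(\ell(\theta))\big].
$$

Here $\mathbf E_\theta$ integrates over the prior of $\theta_i$ with the history held fixed, and types that request nothing contribute zero. Write $V(t)$ and $A(t)$ for the values at the end of step $t$. Write $V^-(t)$ for the load just before the last round of step $t$, using the retentions chosen for that round.

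**Lemma A.2.** *For every equilibrium and every plan,*

$$
\mathsf{Wel}\ge\sum_t\mathbf EA(t)-K\tau^2\sum_{t,b}\mathbf E\big(V_b^-(t)-\hat S_b\big)^+-CT\Big(w+\frac\tau P\Big).
$$

*Proof.* **Deviations.** A strategic borrower earns at least what they would earn by carrying out the plan unilaterally. A passive borrower earns exactly that amount. By (W2), the expected utility of borrower $i$ is at least

$$
\sum_{t\ge i}\mathbf E\,\mathbf E_\theta\Big[W_{i\ell(\theta)}\,y_i^\theta\,\mathbf 1\{\text{granted}\}\big(v(\ell(\theta))-p(t)\cdot\ell(\theta)\big)\Big].
$$

The weights and retentions here are taken at the end of step $t$, and the outer expectation is under the equilibrium law.

Dropping the indicator from the payment only lowers this expression. A refusal requires $I_b(i-1)<1$ for some $b$, an event determined while $W_{i\ell}$ is still $1$. So dropping the indicator from the value raises the expression by at most $\mathbf Ed\le K\tau$ times the probability of that event. Sum over borrowers and add $\mathsf{Rev}=\sum_t\mathbf E[p(t)\cdot D(t)]$ to obtain

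$$
\mathsf{Wel}\ge\sum_t\mathbf E\big[A(t)-p(t)\cdot(V(t)-D(t))\big]-K\tau\sum_{t,b}\Pr[I_b(t)<1]. \tag{2}
$$

By the definition of width,

$$
p_b(V_b-D_b)=p_b(V_b-S_b+w)+p_b(I_b-w)\le K\tau^2(V_b-S_b+w)^++w. \tag{3}
$$

**The last round.** Consider any repayment round. For each borrower $i$ with an open loan, let $g_i$ be the conditional probability that they keep it. Put $z=\sum_i(1-g_i)/\delta$. The round is quiet with probability $\prod_ig_i\le e^{-\delta z}$.

If it is quiet, the term of $i$ in $V_b$ is divided by $g_i$, and it ends at most $1/\delta$ by (W1). That term therefore rises by at most $(1-g_i)/\delta$, and $V_b$ rises by at most $z$. Now $(z-\frac3\delta\log\tau)^+e^{-\delta z}\le\tau^{-3}/\delta$, and there are at most $2T$ repayment rounds. Thus

$$
\sum_t\mathbf E(V_b(t)-S_b+w)^+\le\sum_t\mathbf E(V_b^-(t)-\hat S_b)^++\frac{2T}{\delta\tau^3}. \tag{4}
$$

**Full pools.** The live passive demand on pool $b$ has mean at most $S_b-\tau/K^2$ and variance at most $K\tau$. By Chebyshev's inequality, it is at most $S_b-1-\tau/(2K^2)$ outside an event of probability $C/\tau$. Outside that event, $I_b(t)<1$ implies that strategic borrowers pay at least $P\tau/(2K^2)$ in step $t$.

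Strategic borrowers can stay out, so their expected payments total at most their expected values, which are at most $K\tau T$. Hence

$$
\sum_t\Pr[I_b(t)<1]\le CT(1/P+1/\tau).
$$

Substituting this, (3) and (4) into (2) proves the lemma. ∎

## Appendix B: Proof of Claim 4.1

### B.1 The plan

We use the private seeds to select sets of types with prescribed probabilities.

**Core types.** Start with all types that have $\ell^\star\ne0$. For each $b$, remove a set $R_b$ of strategic types with $\ell^\star=e_b$, $d\ge\tau$ and $s\le K\Delta/\tau$, chosen so that $\mathbf E[d\,\mathbf 1_{R_b}]=\Delta$. Assumption 4.3 allows this.

The remaining *core* types request $\ell^\star$ and have retention $1$ while live. They include all passive types. We have

$$
\mathbf E[d\,s\,\mathbf 1_{\rm core}]\ge\mathbf E[d\,s]-BK\Delta^2/\tau,\qquad
\mu_b:=\mathbf E[d\,\ell_b^\star\mathbf 1_{\rm core}]\le S_b-\Delta, \tag{5}
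$$

and $\mu_b=S_b-\Delta$ if $p_b^\star>0$.

For bookkeeping, add fictitious borrowers $i\le0$ to the shadow market. Only their core types borrow, and their weights always equal $1$. They only increase the load. They add at most $\sum_{t\ge1}\mathbf E(d-t)^+\le K\tau^2$ to the total shadow value. All loads below include them.

**Fillers.** Put $r_k=2^{k+1}\Delta/\tau$ and $x_k=2BKr_k$. Let $m_b\le C\log\tau$ be the number of integers $k\ge0$ with $x_k\le p_b^\star$.

For each $b$ and $k<m_b$, choose a *class* of strategic types of probability $r_k$ with

$$
\ell^\star=0,\qquad d\ge\tau,\qquad v(e_b)\ge p_b^\star-x_k.
$$

These classes can be made disjoint. Split the types evenly among the pools using the seeds. The types then eligible for class $k$ of pool $b$ have probability at least $x_k/(BK)=2r_k\ge r_0+\dots+r_k$.

The types in these classes, called *fillers*, request $e_b$. All remaining types request nothing.

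**Trimming.** Fillers of pool $b$ affect only that pool. We therefore fix $b$ and drop it from the notation. Class $k$ of borrower $i$ has a retention $y_{ik}$. It starts at $1$ and is set to $0$ at the start of step $i+\tau$, if it is not already $0$.

Before each repayment round, if the load exceeds $\hat S$, we *trim* it. We lower the retentions continuously, starting with the highest class and, within a class, with the oldest borrower. Each retention reaches zero before the next is touched. We stop when the load equals $\hat S$ or all filler retentions are zero. The weights are functions of the public history, so this is a valid plan.

For $-1\le k<m$, let $L^k$ be the load of the core together with classes $0,\dots,k$. Let $L^k(t)$ be its value at the end of step $t$. Put $\alpha_\ell(a)=\ell_b\Pr[\text{core},\ \ell^\star=\ell,\ d=a]$. During step $t$, the core load is

$$
L^{-1}=\sum_{i\le t}\sum_\ell W_{i\ell}\sum_{a>t-i}\alpha_\ell(a).
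$$

This equals $\mu$ when all weights are $1$. After trimming, the load is at most $\max(\hat S,L^{-1})$. Since $\hat S\ge\mu+\Delta/2$, Lemma A.1 gives

$$
\mathbf E(V^-(t)-\hat S)^+\le\tau^{-2}. \tag{6}
$$

### B.2 The shadow market stays nearly full

**Lemma B.1.** *For $0\le k<m$,*

$$
\sum_{t\le T}\mathbf E\big(\hat S-L^k(t)\big)^+\le CT/r_k+C\tau^2.
$$

*Proof.* Here $p^\star>0$, so $\mu=S-\Delta$. Put $\varepsilon=r_k/2\le1$.

**Step 1: Fillers are trimmed before they expire.** Call a step $u\ge\tau$ *good* if, just before its last round,

$$
L^{-1}+r_0\sum_{i=u-\tau+2}^{u}W_{ie_b}>\hat S .
$$

With all weights equal to $1$, the left side is $\mu+r_0(\tau-1)\in[S+\Delta/2,\,S+\Delta]$. By Lemma A.1, step $u$ is good with probability at least $1-\tau^{-3}$.

At the end of a good step $u$, we have $y_{u-\tau+1,j}=0$ for every class $j$. Otherwise, all younger retentions in class $j$ would equal $1$, and the load before the last round would be at most $\hat S$. Since $r_j\ge r_0$, this contradicts goodness.

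**Step 2: A pathwise bound.** Let $t\ge2\tau$, and suppose that steps $t-\tau+1,\dots,t$ are good. Consider the last trim, up to the end of step $t$, that lowered a retention in a class $j\le k$. By Step 1, it occurs in a step $u\ge t-\tau+1$. Just after it, the higher classes are empty, so $L^k\ge\hat S$.

From then until the end of step $t$, no filler counted in $L^k$ is trimmed or expires. So $L^k$ changes in only two ways.

- In each round $n$, the weights move. Let $\xi_n$ be the resulting change in $L^k$. Defined for all rounds, the $\xi_n$ are martingale differences.
- At the start of step $j$, the new borrower adds $\sum_{\ell,a}\alpha_\ell(a)+r_0+\dots+r_k$. Core types that cease to be live remove $\sum_{i<j}\sum_\ell W_{i\ell}\alpha_\ell(j-i)$.

The net change of the second kind is at least $2\varepsilon-\Gamma_j$, where

$$
\Gamma_j=\sum_{1\le i<j}\sum_\ell(W_{i\ell}-1)\,\alpha_\ell(j-i)
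$$

uses the weights at the start of step $j$. Set $\Gamma_j=0$ for $j\le0$, and write $\Gamma(\mathcal J)=\sum_{j\in\mathcal J}\Gamma_j$.

Define a process $Q$ starting at $0$. Update $Q\leftarrow(Q-\xi_n)^+$ in every round. At the end of each step $t$, record its value $Q_t$ and then update $Q\leftarrow(Q-\varepsilon)^+$. On the good event above,

$$
\big(\hat S-L^k(t)\big)^+\le Q_t+Q_t',\qquad Q_t':=\max_{a\ge0}\big\{\Gamma((t-a,t])-\varepsilon a\big\}. \tag{7}
$$

**Step 3: Bounding $Q_t$.** The term $X$ of one borrower in $L^k$ starts at most $1$ and stays in $[0,1/\delta]$. It has martingale increments in rounds and can only decrease between rounds.

The function $X(2/\delta-X)$ is nonnegative and increasing on this interval. Each round lowers its expectation by the mean square increment of $X$. These mean squares therefore sum to at most $2/\delta$. By (W3), $\sum_n\mathbf E\xi_n^2\le2T/\delta$.

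Square the updates of $Q$, use $(z^+)^2\le z^2$, and sum. This gives

$$
0\le\sum_n\mathbf E\xi_n^2+T\varepsilon^2-2\varepsilon\sum_t\mathbf EQ_t .
$$

Hence $\sum_t\mathbf EQ_t\le CT/\varepsilon$.

**Step 4: Bounding $Q_t'$.** Fix an interval $\mathcal J$ of $n$ steps. For each $i\ge1$, consider the terms $\sum_\ell W_{i\ell}\alpha_\ell(j-i)$ with $j\in\mathcal J$ and $j>i$. At any moment, let $N_i$ be their sum over the steps $j$ that have started, each evaluated at the start of step $j$. Let $Y_i$ be their sum over the remaining steps, evaluated at the current weights.

Then $Y_i\le1/\delta$ by (W1), and the initial value $\nu$ of $\sum_iY_i$ is at most $n$. After the last step of $\mathcal J$ starts, $\Gamma(\mathcal J)=\sum_iN_i-\nu$.

Let $\lambda=\delta/(2\sqrt n)$ and $\kappa=\lambda/(1-\lambda/\delta)$. We claim that

$$
\prod_ie^{\lambda N_i}(1+\kappa Y_i)
$$

is a supermartingale. A round preserves its conditional expectation, by (W3). The start of a step moves some amount from $Y_i$ to $N_i$. This cannot increase the product, because $\kappa/(1+\kappa Y)\ge\lambda$ for $Y\in[0,1/\delta]$. Therefore

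$$
\mathbf Ee^{\lambda\Gamma(\mathcal J)}\le e^{(\kappa-\lambda)\nu}\le e^{2\lambda^2n/\delta}\le2,
$$

and so $\|\Gamma(\mathcal J)^+\|_4\le C\sqrt n$.

Let $M_h=\max_{0\le a\le2^h}\Gamma((t-a,t])$. Count dyadic blocks backward from $t$. Each interval in this maximum is a disjoint union of such blocks, at most one of each length. There are $2^{h-g}$ possible blocks of length $2^g$, so

$$
\|M_h\|_4\le\sum_{g=0}^h2^{(h-g)/4}\,C2^{g/2}\le C2^{h/2}.
$$

Let $h_0=\lceil\log_2\varepsilon^{-2}\rceil$. Using $(M-z)^+\le M^4/z^3$,

$$
\mathbf EQ_t'\le\mathbf EM_{h_0}+\sum_{h>h_0}\frac{\mathbf EM_h^4}{(\varepsilon2^{h-1})^3}\le\frac C\varepsilon .
$$

Finally, $(\hat S-L^k(t))^+\le K\tau$ always. The steps $t<2\tau$ contribute at most $C\tau^2$. For each later step, the good event fails with probability at most $\tau^{-2}$. Summing (7) completes the proof. ∎

### B.3 The value of the plan

A core type has value $s+p^\star\cdot\ell^\star$. A class $k$ filler of pool $b$ has value at least $p_b^\star-x_k$. Count the fictitious borrowers in $A(t)$ for the moment. The weights have mean $1$, so (5) gives

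$$
\Phi-\mathbf EA(t)\le BK\Delta^2/\tau+\sum_b\mathbf E\,G_b(t),
$$

where, in the notation of pool $b$ at the end of step $t$,

$$
G_b(t)=p^\star(S-L^{m-1})+\sum_{k=0}^{m-1}x_k(L^k-L^{k-1}).
$$

If $m=0$, then $\mathbf EG_b(t)=p^\star(S-\mu)\le x_0\Delta$. If $m\ge1$, summation by parts gives

$$
G_b(t)=x_0(S-L^{-1})+\sum_{k=0}^{m-1}\beta_k(S-L^k),\qquad \beta_k=\min(x_{k+1},p^\star)-x_k .
$$

The first term has mean $x_0\Delta$. Also $0\le\beta_k\le x_k=2BKr_k$ and $\sum_k\beta_k\le1$. In both cases, Lemma B.1 yields

$$
\sum_t\mathbf EG_b(t)\le Tx_0\Delta+Tw'+CTm+C\tau^2 .
$$

Each of $x_0\Delta$, $\Delta^2/\tau$, $w'$ and $m$ is at most $C(\log\tau+w)$. After removing the fictitious borrowers, we have

$$
\sum_t\mathbf EA(t)\ge T\Phi-CT(\log\tau+w)-C\tau^2 .
$$

Lemma A.2 and (6) now prove the claim. ∎

## Appendix C: Proof of Claim 4.2

Here $p^\star=3/4$. Call a live borrower *misallocated* if they are served and $v<p^\star$, or unserved and $v>p^\star$. For $t\ge\tau$, the expected value at step $t$ is $\Phi-\mathbf E\gamma_t$, where

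$$
\gamma_t=p^\star I(t)+\sum_{i\text{ misallocated}}|v_i-p^\star| .
$$

Put $G=\sum_{t=\tau}^T\mathbf E\gamma_t$. We first show that $G\ge cT\log\tau$.

**One scale.** Fix $\tau\le t\le T-\tau$ and $1\le j\le J:=\lfloor\log_4\tau\rfloor$. Define the following quantities.

- $O$ counts the borrowers with $v>p^\star$ who are live at $t$ but not at $t+4^j$.
- $M_{t,j}$ counts those among them who are unserved at $t$.
- $N$ counts the arrivals in $(t,t+4^j]$ with $v>p^\star-2^{-j}$.
- $Z_{u,j}$ is $S$ minus the number of borrowers served at step $u$ with $v>p^\star-2^{-j}$.

Loans open only on arrival, so $Z_{t+4^j,j}+M_{t,j}\ge(O-N)^+$. The variables $O$ and $N$ are independent binomials with $4^j$ trials and success probabilities $\frac25$ and $\frac25+\frac45 2^{-j}$.

As $j$ grows, $(O-N)/2^j$ converges in law to a nondegenerate normal variable. It is also positive with positive probability for each $j$. Hence

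$$
2^{-j}\,\mathbf E[Z_{t+4^j,j}+M_{t,j}]\ge c. \tag{8}
$$

**Summing the scales.** For a fixed step $u$,

$$
\sum_j2^{-j}Z_{u,j}\le I(u)+2\sum_{i\text{ served}}(p^\star-v_i)^+\le2\gamma_u.
$$

Consider an unserved borrower with $v>p^\star$ who has $r\in\{1,\dots,\tau\}$ live steps left at step $t$. They contribute at most $2/\sqrt r$ to $\sum_j2^{-j}M_{t,j}$. For $0<\eta<1/8$, this is at most $(v-p^\star)/\eta$ unless $0<v-p^\star<2\eta/\sqrt r$. The exception has probability at most $2\eta/\sqrt r$. Thus

$$
\sum_j2^{-j}\,\mathbf EM_{t,j}\le\mathbf E\gamma_t/\eta+4\eta(1+\log\tau).
$$

Summing (8) over $t$ and $j$ gives

$$
(2+1/\eta)\,G\ge(T-2\tau+1)\big(cJ-4\eta(1+\log\tau)\big).
$$

A small constant $\eta$ yields $G\ge cT\log\tau$.

**The benchmark.** For $t\ge\tau$, let $N_y$ count the live borrowers with value above $y$. Then

$$
\mathsf{OPT}_t=\int_0^1\min(S,N_y)\,dy,\qquad\Phi=\int_0^1\min(S,\mathbf EN_y)\,dy .
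$$

We have $|\mathbf EN_y-S|=\frac45\tau|y-p^\star|$ for $y<1$. Hoeffding's inequality therefore gives

$$
\Phi-\mathbf E\,\mathsf{OPT}_t\le\int_0^1\mathbf E\Big(|N_y-\mathbf EN_y|-\tfrac45\tau|y-p^\star|\Big)^+dy\le C.
$$

Steps before $\tau$ have nonnegative regret. So $\mathsf{DRegret}(T)\ge G-CT\ge cT\log\tau$ for large $\tau$. ∎

## Appendix D: Proof of Claim 4.3

The lower bound is trivial if $p^\star=0$, so assume $p^\star>0$. Assumption 4.3 and $f\le K$ give $1-p^\star\ge K^{-2}$. Put $G=T\Phi-\mathsf{Wel}$ and $\Lambda=T\,\mathbf Ed$.

Let $q(v)\in[0,\Lambda]$ be the sum over $i$ of the expected number of steps for which $i$ is served, given that $i$ is strategic with value $v$. Let $q_0\le\Lambda$ be the corresponding sum for passive types. Put $q^\star(v)=\Lambda\mathbf 1\{v>p^\star\}$. The expected total idle supply is

$$
\bar I=\int(q^\star-q)f+\delta(\Lambda-q_0)\ge0,
$$

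and

$$
G=\int|v-p^\star|\,|q-q^\star|\,f+\delta(1-p^\star)(\Lambda-q_0)+p^\star\bar I .
$$

All three terms are nonnegative. It follows that

$$
\int|v-p^\star|\,|q-q^\star|\le CG,\qquad\int(q-q^\star)f\le\delta(\Lambda-q_0)\le CG. \tag{9}
$$

Let $u(v)$ be the best-response utility at value $v$, averaged over durations and summed over borrowers. It is convex, $u(0)=0$, and $q(v)$ is a subgradient for almost every $v$. So $u(v)=\int_0^vq$. The corresponding passive utility is at most $u(1)$.

Let $\bar F(v)=\delta+\int_v^1f$. The total utility of the borrowers is at most $\int uf+\delta u(1)=\int q\bar F$.

Put $\zeta=\bar F(p^\star)/f(p^\star)\in[0,K]$. The function $\bar F-\zeta f$ is $C$-Lipschitz and vanishes at $p^\star$. By (9), $\int(q-q^\star)\bar F\le CG$. Also $\int q^\star\bar F=T\,\mathbf E[d\,s]$. Therefore

$$
\mathsf{Rev}\ge\mathsf{Wel}-T\,\mathbf E[d\,s]-CG\ge Tp^\star S-CG .
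$$

Claim 4.1 bounds $G$.

For the upper bound we use Myerson's characterization [16], and we may let the mechanism observe durations. Incentive compatibility makes the expected fraction of a borrower's duration that is served nondecreasing in their value. With individual rationality, their expected payment is at most that of the corresponding lottery over posted prices.

Since $\rho$ is concave, a borrower of duration $d$ who is served for an expected fraction $x$ of it pays at most $d\rho(x)$ in expectation. The duration-weighted mean of these fractions is at most $S/\mathbf Ed$. Jensen's inequality and scarcity bound revenue by $\Lambda\rho(S/\mathbf Ed)=Tp^\star S$. ∎

## Appendix E: Proof of Claim 4.4

Fix a policy for the planner, and let $\eta=K^2\Delta/\tau\le1$. We use the following plan. A strategic type of borrower $i$ stays out with probability $\eta$. Otherwise they privately sample the other borrowers' types from their laws, as the states are revealed. They run the policy on these samples and their own type, and they borrow and repay as it directs.

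Given $\omega$, the simulated types have the same joint law as the real ones. The retentions depend on the public history only through $\omega$. So, given $\omega$, the shadow load and value in each step are linear in the weights with deterministic coefficients.

The weights have mean $1$. Hence $\sum_t\mathbf EA(t)$ is at least $1-\eta$ times the welfare of the policy. When all weights equal $1$, the load on pool $b$ is at most

$$
(1-\eta)S_b+\eta(1-1/K)S_b\le S_b-\Delta\le\hat S_b-\Delta/2 .
$$

Lemma A.1 gives $\mathbf E(V_b^-(t)-\hat S_b)^+\le\tau^{-2}$. The welfare of the policy is at most $K\tau T$. By Lemma A.2, equilibrium welfare falls short of it by at most

$$
\eta K\tau T+CT(w+\tau/P)\le CT\big(\sqrt{\tau\log\tau}+w+\tau/P\big).
$$

Taking the supremum over policies proves the claim. ∎
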